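# What a Local Monotonicity Constraint Does to a Local Linear Forecast: Shape and Sharp Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Tu and Ullah (2014) impose monotonicity on a local linear regression by truncating the local slope at zero, and then bag the truncated slope. This paper asks what the truncation does to the fitted curve and its forecasts. With the Gaussian kernel it never repairs the shape: the constrained curve decreases wherever the unconstrained curve does, and it is monotone only if the two coincide. For a scalar predictor, any fixed design and bandwidth, any symmetric unimodal kernel and i.i.d. normal errors, a correct constraint multiplies the mean squared error by a factor between $0.279\ldots$ and $5/2$. Both limits are sharp. With two predictors there is no upper limit. In the same scalar normal model, we characterize the points at which the constraint stochastically reduces the absolute forecast error for every nondecreasing regression function. They include all points outside the range of the data. Bagging with the known-variance normal bootstrap loses this guarantee and raises the sharp upper limit to $2.609\ldots$. With the pairs bootstrap there is no upper limit.

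**Key Words:** Local monotonicity, Local linear regression, Bagging, Finite sample risk, Stochastic dominance.

**JEL Classification:** C13; C14; C53.

## 1 Introduction

Sign restrictions are a cheap way to bring economic theory into a forecast. Campbell and Thompson (2008) set a regression slope to zero when it has the wrong sign. Gordon and Hall (2009) smooth such a truncation by bagging, whose effect on thresholding rules was analyzed by Bühlmann and Yu (2002). Lee, Tu and Ullah (2014, henceforth LTU) apply both devices to the slope of a local linear regression. They offer the result as a simple alternative to the monotone kernel estimator of Hall and Huang (2001), and report that it makes large forecast errors less frequent.

LTU's theory is mainly about the slope. A correct bound never raises the mean squared error (MSE) of the slope estimator (their Theorem 1). For the forecast, they show first order equivalence with the unconstrained forecast when the constraint is slack (their Theorem 4). This leaves a basic question open. When the constraint is correct and binds in the sample, what does it do to the curve that is used for forecasting? The answer does not follow from the results on the slope, because the local slope is not the derivative of the fitted curve (see Racine, 2016).

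For global methods the corresponding question is well understood. Isotonization and rearrangement return a monotone curve and weakly reduce its distance from a monotone truth (Mammen, 1991; Chernozhukov et al., 2009; Westling et al., 2020). The Nadaraya–Watson estimator preserves monotone data exactly when the kernel is log-concave (Mukerjee, 1988; Pinelis, 2020). In parametric models, correct inequality restrictions can raise the risk of a linear functional (Shinozaki and Chang, 1999), and the effect depends on the metric of the projection (Freyberger and Kappenberg, 2026). For local linear smoothing, Seifert and Gasser (1996) show that the conditional variance has no upper bound over designs. We know of no earlier result on the shape of the locally constrained curve, and no finite sample comparison of its risk with that of the unconstrained curve.

The paper makes four contributions. First, with the Gaussian kernel the constraint repairs no violation of monotonicity, for any data set. For smooth compactly supported kernels the same is true asymptotically at interior points, with or without bagging. Second, for a scalar predictor and normal errors we find the sharp limits on the factor by which a correct constraint changes the MSE. They require no smoothness of the regression function and no regularity of the design. Third, in the same model we give a necessary and sufficient condition for the constraint to help for every nondecreasing regression function. It always holds in extrapolation. Fourth, we show how bagging changes these conclusions.

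Section 2 defines the estimators. Section 3 studies their shape. Sections 4 and 5 treat the risk of the constrained and bagged forecasts. Section 6 concludes, and the proofs are in the Appendix.

## 2 Estimation with Local Constraints

The data are $(x_t,y_t)$, $t=1,\dots,n$, with $x_t$ scalar unless stated otherwise. Throughout, the kernel $K\ge0$ is symmetric and nonincreasing on $[0,\infty)$. At a point $x$, let

$$
p_t=\frac{K((x_t-x)/h)}{\sum_jK((x_j-x)/h)},\qquad \bar x=\sum_tp_tx_t,\qquad \bar y=\sum_tp_ty_t,
$$

$$
V=\sum_tp_t(x_t-\bar x)^2,\qquad D=x-\bar x,\qquad \tilde\beta=\frac1V\sum_tp_t(x_t-\bar x)y_t .
$$

All of these are functions of $x$. We assume $V>0$, so that the local slope $\tilde\beta$ is defined. The Nadaraya–Watson forecast is $\bar y$. Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. LTU's unconstrained, constrained and bagged constrained forecasts are

$$
\tilde m=\bar y+\tilde\beta D,\qquad \bar m=\bar y+\tilde\beta_+D,\qquad \hat m=\bar y+\hat\beta D. \tag{1}
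$$

We consider two versions of the bagged slope $\hat\beta$.

* With the *pairs bootstrap*, $\hat\beta$ is the average of $(\tilde\beta^*)_+$ over $J$ resamples of the pairs $(x_t,y_t)$. An undefined slope is set to zero.
* With the *normal bootstrap*, $\hat\beta=E^*(\tilde\beta+s_\beta Z^*)_+$, where $Z^*$ is standard normal and $s_\beta$ is the true standard deviation of $\tilde\beta$ given the design. This is the finite sample form of the limit in LTU's Theorem 5.

Local linear smoothing reproduces linear functions. Hence, at a common bandwidth, LTU's unconstrained and constrained semiparametric forecasts equal $\tilde m$ and $\bar m$, and the results below cover them too.

## 3 Shape of the Constrained Estimators

### 3.1 The Gaussian Kernel

**Theorem 1.** Let $K$ be Gaussian. For every data set and bandwidth the following hold.

1. Let $\gamma_x$ solve $\dot\gamma=\bar x(\gamma)-\gamma$ with $\gamma_x(0)=x$. Then
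$$
\tilde\beta(x)=\int_0^\infty e^{-\tau}\,\tilde m'(\gamma_x(\tau))\,d\tau. \tag{2}
$$
2. The curve $\bar m$ is strictly decreasing on every interval on which $\tilde\beta<0$, and on every interval on which $\tilde m$ is strictly decreasing.
3. If $(a,b)$ is a bounded maximal interval on which $\tilde\beta<0$, then $\bar m(b)-\bar m(a)=\tilde m(b)-\tilde m(a)<0$.
4. Let $I$ be an interval containing all the $x_t$. Then $\bar m$ is nondecreasing on $I$ if and only if $\tilde m$ is, and in that case $\bar m=\tilde m$ on $I$.

**Remark 1(a).** Where the constraint binds, it replaces a falling local line by a flat one. But the height of the flat line is $\bar y(x)$, and this height falls as $x$ moves. So the constrained curve is decreasing at every point where the constraint is active, and by part 3 it loses exactly as much height as before. The theorem is deterministic, so it also applies to cross-validated bandwidths.

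**Remark 1(b).** The path $\gamma_x$ is the continuous-time mean shift of Fukunaga and Hostetler (1975). Identity (2) says that the local slope is an average of derivatives of the fitted curve along that path. In particular, if the local linear curve is monotone on $I$, so is the Nadaraya–Watson curve. The proof starts from the familiar covariance formula for derivatives of Gaussian-weighted means. □

### 3.2 Other Kernels and Bagging

**Theorem 2.**

1. Let $K$ be positive, integrable and continuously differentiable, but not Gaussian. Then there are a data set and a point $x$ with $\tilde m'(x)<0<\bar m'(x)$.
2. Let $K$ be a continuously differentiable density with support $[-1,1]$. Let $y_t=m_n(x_t)+e_t$, where the $(x_t,e_t)$ are i.i.d. and $e_t$ is independent of $x_t$, with mean zero and variance $\sigma^2>0$. Let the density $f$ of $x_t$ be continuous and positive at $x$. Suppose that $h\to0$, $nh\to\infty$ and, uniformly in $|u|\le1$,
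$$
\sqrt{nh}\,\{m_n(x+hu)-m_n(x)\}\to b_1u+b_2u^2 .
$$
Let $\hat m$ use the pairs bootstrap with fixed $J$. Then the right derivatives satisfy
$$
\sqrt{nh^3}\,\big(\tilde m'(x),\bar m'(x),\hat m'(x)\big)\xrightarrow{d}(\zeta,\zeta,\zeta),\qquad \zeta\sim N\Big(b_1,\ \frac{\sigma^2}{f(x)}\int K'^2\Big).
$$

**Remark 2.** Among smooth positive kernels, the Gaussian is thus the only one for which a local repair is never possible. Part 2 shows that a change of kernel does not help in large samples. Its slope is local to zero, as in LTU's Theorems 4 and 5, where the constrained *slope* has a truncated normal limit. The derivative of the constrained *curve* has an untruncated normal limit. The probability that the constraint or bagging changes its sign tends to zero. □

## 4 Sampling Properties of the Constrained Forecast

From now on the design and the bandwidth are fixed, and

$$
y_t=m(x_t)+e_t,\qquad m\text{ nondecreasing}. \tag{3}
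$$

Thus the constraint is correct. For a forecast $g$ at $x$, write $R(g)=E\{g-m(x)\}^2$. "Normal errors" means i.i.d. $N(0,\sigma^2)$ errors with $\sigma>0$.

### 4.1 Mean Squared Error

**Theorem 3.** In model (3), parts 1 and 2 hold for every design, kernel, bandwidth and point $x$.

1. If the errors have mean zero, are uncorrelated and have a common variance $\sigma^2>0$, then $\mathrm{Var}(\bar y)<4\,\mathrm{Var}(\tilde m)$ and $R(\bar m)<4R(\tilde m)$.
2. With normal errors,
$$
0.279\ldots=\frac34-\sqrt{\frac1{16}+\frac1{2\pi}}\ \le\ \frac{R(\bar m)}{R(\tilde m)}\ \le\ \frac52 . \tag{4}
$$
3. For the Gaussian kernel, and for every continuous kernel with compact support, none of the constants in parts 1 and 2 can be improved.
4. Suppose there are two predictors, and the local least squares problem is solved with both slopes constrained to be nonnegative. With the Gaussian kernel, normal errors and $m=0$, the ratio $R(\bar m)/R(\tilde m)$ is unbounded over designs and bandwidths.

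**Remark 3(a).** LTU's no-harm result for the slope therefore fails for the forecast. The worst case has one isolated observation on one side of $x$, and a dense cluster slightly farther away on the other side. The unconstrained forecast interpolates between them. When the constraint binds, the forecast falls back on the isolated observation alone.

**Remark 3(b).** The variance inequality in part 1 may be of separate interest. Local linear smoothing can have arbitrarily larger variance than Nadaraya–Watson smoothing (Seifert and Gasser, 1996). In one dimension, the reverse ratio is always below four.

**Remark 3(c).** Because the bounds hold for each design and each $x$, they can be integrated. They apply to unconditional and out-of-sample MSE when the errors are independent of the predictors, however dependent the predictors are among themselves. The bandwidth may depend on the predictors, but not on the responses. □

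### 4.2 Stochastic Dominance

Let $y_0=m(x)+e_0$ be the value to be forecast, with $e_0$ a further independent normal error. If $D=0$, the forecasts in (1) coincide. The case $D<0$ reduces to $D>0$ by changing the signs of all predictors and responses. Define

$$
\theta=\frac{\sum_tp_t^2(x_t-\bar x)}{\sum_tp_t^2(x_t-\bar x)^2},\qquad q_t=p_t\{1-\theta(x_t-\bar x)\}.
$$

**Theorem 4.** Consider model (3) with normal errors and $D>0$.

1. The following are equivalent.
   * (a) $R(\bar m)\le R(\tilde m)$ for every nondecreasing $m$.
   * (b) $P(|y_0-\bar m|>r)\le P(|y_0-\tilde m|>r)$ for every $r>0$ and every nondecreasing $m$.
   * (c) The design satisfies $D+2\theta V\ge0$ and
$$
\sum_{x_t\ge v}q_t\le0\ \text{ for all }v>x,\qquad \sum_{x_t\le v}q_t\ge0\ \text{ for all }v<x .
$$
2. These statements hold whenever $x\ge x_t$ for all $t$ with $p_t>0$.
3. For the uniform kernel they hold only in that case.

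**Remark 4(a).** LTU compare forecasts by second order stochastic dominance (SOSD) of the squared errors. That ordering is implied by (b) and implies (a), so (c) characterizes it as well. Condition (c) involves only the predictors and can be checked at each forecast date.

**Remark 4(b).** Part 2 proves, in model (3), a version of LTU's finding about large errors. Beyond either end of the data, the constraint weakly lowers the probability of exceeding every error threshold, however badly the local line approximates $m$. Kelly (1989) proved a stochastic reduction of loss in the same spirit for isotonic regression at the design points. □

## 5 Sampling Properties of the Bagged Constrained Forecast

**Theorem 5.** Consider model (3) with normal errors.

1. With the normal bootstrap, for every design, kernel, bandwidth and point $x$,
$$
\frac{R(\hat m)}{R(\tilde m)}\le\frac73+\frac{\sqrt3}{2\pi}=2.609\ldots
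$$
The constant is sharp for the kernels in Theorem 3(3).
2. Use the normal bootstrap and an everywhere positive kernel, and fix the design and bandwidth. For every sufficiently large $x$ there is a nondecreasing $m$ with $R(\hat m)>R(\tilde m)\ge R(\bar m)$.
3. With the pairs bootstrap, any $J$ and the Gaussian kernel, $R(\hat m)/R(\tilde m)$ is unbounded over designs, already for $n=3$ and $m=0$.

**Remark 5.** Bagging raises the slope even when its estimate is positive. If $m$ has levelled off, the extrapolated line already overshoots, and bagging adds to the error. Part 3 has a different cause: a resample may contain only two nearly tied predictor values. The two bootstraps therefore have very different worst cases. □

## 6 Conclusions

Truncating the local slope is better understood as a safeguard for extrapolation than as a way of producing a monotone curve. With the Gaussian kernel it repairs no violation of monotonicity. With one predictor and normal errors, it improves every forecast outside the range of the data whenever the true function is nondecreasing. Inside the range it can do harm, by a factor of at most $5/2$. Bagging gives up the extrapolation guarantee.

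The risk results assume exogenous predictors and a bandwidth that does not depend on the responses. They do not cover cross-validation, or the feedback from return innovations to future predictors that is common in financial data.

## Appendix

## A Proof of Main Theorems

**Proof of Theorem 1.** (1) Here $p_t\propto\exp\{(xx_t-x_t^2/2)/h^2\}$, so $p_t'=p_t(x_t-\bar x)/h^2$. Hence

$$
\bar x'=V/h^2,\qquad \bar y'=\tilde\beta V/h^2,\qquad \tilde m'=\bar y'+\tilde\beta(1-\bar x')+D\tilde\beta'=\tilde\beta+D\tilde\beta'. \tag{5}
$$

The function $\bar x$ takes values in the range of the $x_t$. So $\gamma_x$ stays in the smallest interval containing $x$ and that range, and it exists for all $\tau\geq0$. Since $\dot\gamma=-D(\gamma)$, (5) gives

$$
\frac{d}{d\tau}\{e^{-\tau}\tilde\beta(\gamma_x)\}=-e^{-\tau}\tilde m'(\gamma_x).
$$

Integrating gives (2).

(2) Where $\tilde\beta<0$ we have $\bar m=\bar y$, and $\bar y'<0$ by (5). Now suppose that $\tilde m$ is strictly decreasing on an interval. Both $\tilde\beta$ and $\tilde m'$ are real analytic, and by (5) neither vanishes identically. Away from their isolated zeros, either $\tilde\beta>0$ and $\bar m'=\tilde m'<0$, or $\tilde\beta<0$ and $\bar m'=\bar y'<0$. As $\bar m$ is continuous, it is strictly decreasing on the interval.

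(3) At $a$ and $b$ we have $\tilde\beta=0$, so $\bar m=\tilde m$ there. Apply part 2.

(4) If $\bar m$ is nondecreasing on $I$, then $\tilde\beta\ge0$ on $I$ by part 2. If $\tilde m$ is nondecreasing on $I$, then $\tilde\beta\ge0$ on $I$ by (2), because paths that start in $I$ stay there. In either case $\bar m=\tilde m$ on $I$. □

**Proof of Theorem 2.** (1) Take $h=1$ and $x=0$, and put $S=-K'/K$. As $K$ is not Gaussian, there are $u,v>0$ with $S(u)/u\ne S(v)/v$. Use the design consisting of $\pm u$, $\pm v$ and $k$ copies of $0$. By symmetry $D(0)=0$ and $\sum_tp_tS(x_t)=0$. Thus, at $0$,

$$
\bar y'=\sum_tp_tS(x_t)y_t,\qquad \rho:=\bar x'=\sum_tp_tS(x_t)x_t,\qquad \tilde m'=\bar y'+(1-\rho)\tilde\beta .
$$

For large $k$ we have $\rho<1$. Since $S$ is not linear on the design, $\bar y'(0)$ and $\tilde\beta(0)$ are linearly independent functions of the responses. Choose responses with $\tilde\beta(0)=-1$ and $\bar y'(0)=(1-\rho)/2$. Then $\bar m'(0)=(1-\rho)/2>0$ and $\tilde m'(0)=-(1-\rho)/2<0$.

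(2) Put $u_t=(x_t-x)/h$ and

$$
S_j(v)=\frac1{nh}\sum_tK(u_t-v)u_t^j,\qquad T_j(v)=\frac1{\sqrt{nh}}\sum_tK(u_t-v)u_t^j\{y_t-m_n(x)\}.
$$

At $v=0$, Chebyshev's inequality gives

$$
S_j\xrightarrow{p}f(x)\int Ku^j,\qquad S_j'\xrightarrow{p}-f(x)\int K'u^j,\qquad T_j,\,T_j'=O_p(1).
$$

The same holds in each resample, because resampling preserves the mean of such a sum and at most doubles its variance. In particular $S_0$ and $S_1'$ tend to $f(x)$, while $S_1$ and $S_0'$ tend to zero.

At the point $x+hv$,

$$
\sqrt{nh}\{\bar y-m_n(x)\}=\frac{T_0}{S_0},\qquad \frac Dh=v-\frac{S_1}{S_0},\qquad \sqrt{nh^3}\,\tilde\beta=\frac{S_0T_1-S_1T_0}{S_0S_2-S_1^2}.
$$

So at $v=0$, both $D/h$ and its $v$-derivative are $o_p(1)$. The scaled slope and its $v$-derivative are $O_p(1)$. This remains true, with right derivatives, after truncation and after averaging over $J$ resamples. Differentiating (1), each of the three scaled derivatives equals $T_0'(0)/f(x)+o_p(1)$.

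Finally, $ET_0'(0)\to-f(x)\int K'(u)(b_1u+b_2u^2)\,du=f(x)b_1$, and the variance tends to $\sigma^2f(x)\int K'^2$. The Lindeberg theorem applies because $K'$ is bounded and $nh\to\infty$. □

**Notation for Theorems 3–5.** As noted in Section 4.2, we may assume $D>0$. Write

$$
\tilde m=\sum_tl_ty_t,\qquad l_t=p_t\{1+D(x_t-\bar x)/V\},\qquad \delta=\frac{D}{\sqrt{V+D^2}}\in(0,1).
$$

Rescale the responses so that $\mathrm{Var}(\tilde m)=1$. Put $U=\tilde m-m(x)$ and $W=D\tilde\beta=\tilde m-\bar y$, and let

$$
\mu=EU,\qquad w=EW,\qquad s^2=\mathrm{Var}(W),\qquad c=\mathrm{Cov}(U,W),\qquad z=w/s,\qquad \kappa=c/s^2 .
$$

Then $R(\tilde m)=1+\mu^2$ and $\bar m=\tilde m+W_-=\max(\tilde m,\bar y)$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
0<s<1,\qquad -\delta\le c\le s,\qquad z\ge0,\qquad \delta^2\mu\le w\le z. \tag{6}
$$

Let $Z$ be standard normal with density $\varphi$. Put $Q(z)=P(Z>z)$, $\psi(z)=E(Z-z)_+$ and $\Gamma(z)=E\psi(z+Z)^2$.

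**Proof of Theorem 3.** (1) The variance bound is in Lemma 1(b). Since $w\ge0$, we have $W_-\le|W-w|$. Thus $EW_-^2\le s^2<1\le EU^2$, and the triangle inequality gives $R(\bar m)<4R(\tilde m)$.

(2) By Stein's identity, $E\{(U-\mu)W_-\}=-cQ(z)$. With Lemma 2(a),

$$
\Delta:=R(\bar m)-R(\tilde m)=2\mu s\psi(z)-2cQ(z)+s^2\{Q(z)-z\psi(z)\}. \tag{7}
$$

The term in braces is nonnegative. We suppress the argument $z$.

For the upper bound, (6) gives

$$
\mu_+=\delta^2\mu_++(1-\delta^2)\mu_+\le z+2(1-\delta)\mu_+ .
$$

Using also $s\le1$ and $c\ge-\delta$,

$$
\Delta\le z\psi+(1+2\delta)Q+4(1-\delta)\mu_+\psi .
$$

By Lemma 2(c), $4\mu_+\psi\le\mu^2+4\psi^2\le\mu^2+2Q$. By Lemma 2(b), $z\psi+Q\le1/2$. Therefore

$$
\Delta\le z\psi+3Q+\mu^2\le\tfrac32+\mu^2\le\tfrac32R(\tilde m).
$$

For the lower bound, use $c\le s$ in (7). The function $s\mapsto-2sQ+s^2(Q-z\psi)$ is decreasing on $[0,1]$, so it is at least $-Q-z\psi\ge-1/2$. Since $\psi\le\varphi(0)$,

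$$
R(\bar m)\ge\mu^2-2\varphi(0)|\mu|+\tfrac12 . \tag{8}
$$

The minimum over $\mu$ of the right side divided by $1+\mu^2$ is the smaller eigenvalue of the matrix with rows $(1,\varphi(0))$ and $(\varphi(0),1/2)$. This is the constant in (4).

(3) Take $m=0$ and $x=0$, with one observation at $-1$ and $k$ observations at $1+\epsilon$. For every bandwidth that gives them positive weight, $\tilde m$ interpolates linearly between $e_1$ and the mean of the other $k$ errors.

Decrease $h$ so that the relative weight of the cluster tends to zero. For the Gaussian kernel, let $h\downarrow0$. For a continuous compactly supported kernel, let the cluster approach the edge of the window. Then let $k\to\infty$ and $\epsilon\to0$. In the original scale,

$$
\tilde m\to e_1/2,\qquad \bar y\to e_1,\qquad \bar m\to\max(e_1/2,e_1)\qquad\text{in }L^2. \tag{9}
$$

The variance ratio tends to $4$, and the risk ratio tends to $1+3E(e_1)_+^2/\sigma^2$. This equals $5/2$ for normal errors. It approaches $4$ for increasingly right-skewed two-point errors.

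For the lower constant, take observations at $0$ and $\epsilon$, with $x=1$ and a fixed large $h$. Let $m(0)=m(\epsilon)=0$, and choose $m(1)\ge0$ to give any prescribed $\mu\le0$. Then $z=0$. As $\epsilon\to0$ we have $\|l\|\to\infty$ while $\|p\|\le1$, so $s\to1$ and $c\to1$. By (7), equality holds in (8) in the limit.

(4) Take $x=(0,0)$, one observation at $(-1,-1)$, and $k$ observations at each of $(2,-2)$ and $(-2,2)$. The unconstrained plane passes through the three group means. So $\tilde m$ is the mean of the last $2k$ errors, and $R(\tilde m)=\sigma^2/(2k)$ for every $h$.

Let $(\bar m,\bar\beta_1,\bar\beta_2)$ be the constrained intercept and slopes. Comparison with the feasible constant fit $y_1$ gives

$$
p_1(y_1-\bar m+\bar\beta_1+\bar\beta_2)^2\le\sum_tp_t(y_t-y_1)^2 .
$$

As $h\to0$, we have $p_1\to1$ and the right side tends to zero. Since the slopes are nonnegative, $\liminf\bar m\ge e_1$. Fatou's lemma gives $\liminf R(\bar m)\ge\sigma^2/2$. The limiting ratio is at least $k$. □

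**Proof of Theorem 4.** (1) Direct calculation gives $\kappa=1+\theta V/D$ and $q=l-\kappa(l-p)$. In particular $\sum_tq_t=1$. By joint normality,

$$
U=a+\kappa W+\xi,\qquad a=\mu-\kappa w=\sum_tq_t\{m(x_t)-m(x)\},
$$

where $\xi$ is centered normal and independent of $W$.

The possible vectors $(m(x_t)-m(x))_t$ are the nonnegative combinations of the vectors $(1_{\{x_t\ge v\}})_t$ with $v>x$ and $(-1_{\{x_t\le v\}})_t$ with $v<x$. So (c) says exactly that $\kappa\ge1/2$ and that $a\le0$ for every nondecreasing $m$.

Assume (c). On $\{W\ge0\}$ the two forecasts agree. Given $W<0$, the errors $\tilde m-y_0$ and $\bar m-y_0$ are normal with the same variance. Their means are $a+\kappa W$ and $a+(\kappa-1)W$, and

$$
(a+\kappa W)^2-\{a+(\kappa-1)W\}^2=W\{2a+(2\kappa-1)W\}\ge0. \tag{10}
$$

For a normal variable of fixed variance, the probability that its modulus exceeds $r$ increases with the modulus of its mean. This proves (b). Clearly (b) implies (a).

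Assume (a). Taking expectations of the identity in (10) over $\{W<0\}$ gives

$$
\Delta=2a\,EW_--(2\kappa-1)EW_-^2 .
$$

A constant $m$ has $a=0$, which forces $\kappa\ge1/2$. Suppose that $a>0$ for some nondecreasing $m$, and replace $m$ by $\lambda m$. By Lemma 2(c), $EW_-^2\le4\varphi(0)s\,EW_-$ for every $\lambda>0$. So $\Delta>0$ for large $\lambda$, a contradiction. This proves (c).

(2) Among the observations with positive weight, $p_t$ is now nondecreasing in $x_t$. Thus $\sum_tp_t^2(x_t-\bar x)$ is the covariance, under the weights $p$, of two similarly ordered variables. Hence $\theta\ge0$ and $\kappa\ge1$. Moreover,

$$
a=\sum_tp_t\{m(x_t)-m(x)\}-(\kappa-1)w\le0 .
$$

(3) For the uniform kernel, $\theta=0$ and $q=p$. Condition (c) then fails if any observation with positive weight lies to the right of $x$. □

**Proof of Theorem 5.** With the normal bootstrap, $\hat m=\tilde m+s\psi(W/s)$. Put $\eta=z/\sqrt2$. Stein's identity and Lemma 2(d) give

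$$
\hat\Delta:=R(\hat m)-R(\tilde m)=2\sqrt2\,\mu s\psi(\eta)-2cQ(\eta)+s^2\Gamma(z). \tag{11}
$$

(1) By (6),

$$
\hat\Delta\le2\sqrt2\,\mu_+\psi(\eta)+2\delta Q(\eta)+\Gamma(z).
$$

The right side decreases in $z$, and $z\ge\delta^2\mu_+$. So we may evaluate it at $z=\delta^2\mu_+$. For the rest of this part, $\eta=\delta^2\mu_+/\sqrt2$, and $\psi$ and $Q$ are evaluated at $\eta$. Then

$$
2\sqrt2\,\mu_+\psi\le4\eta\psi+4\sqrt2(1-\delta)\mu_+\psi .
$$

By Lemma 2(c),

$$
4\sqrt2\,\mu_+\psi\le\frac4\pi\mu^2+2\pi\psi^2\le\frac4\pi\mu^2+2Q .
$$

Consequently $\hat\Delta\le4\eta\psi+2Q+\Gamma(z)+4\mu^2/\pi$.

Lemma 2(b) gives $2Q\le1-2\eta\psi$, and Lemma 2(d) gives $\Gamma(z)\le\Gamma(0)-4\eta\psi Q$. Also, by Lemma 2(b),

$$
2\eta\psi(1-2Q)\le4\varphi(0)^2\eta^2\le\mu^2/\pi .
$$

Combining these bounds,

$$
\hat\Delta\le1+\Gamma(0)+\frac5\pi\mu^2\le\{1+\Gamma(0)\}(1+\mu^2),
$$

because $5/\pi<1.6<1+\Gamma(0)$. So the ratio is at most $2+\Gamma(0)$, which is the stated constant.

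In the limit (9) we have $\mu=z=0$, $s\to1$ and $c\to-1$. By (11), $\hat\Delta\to1+\Gamma(0)$, which proves sharpness.

(2) As $x\to\infty$, we have $\sum_t(l_t-p_t)x_t=D\to\infty$, and so $\|l-p\|\to\infty$. Hence $|\kappa-1|\le\|p\|/\|l-p\|\to0$.

Let $m$ equal $-\lambda$ to the left of $\bar x(x)$ and zero elsewhere. The vector $l-p$ sums to zero and is negative exactly at the observations to the left of $\bar x(x)$. So $w=\lambda\|l-p\|_1/2$ and $\mu\ge w-\lambda$. The ratio $\mu/w$ does not depend on $\lambda$, and it exceeds $\kappa/2$ for all large $x$.

Fix such an $x$. By (11),

$$
\hat\Delta\ge2s^2\{2(\mu/w)\,\eta\psi(\eta)-\kappa Q(\eta)\}.
$$

As $\lambda\to\infty$, we have $\eta\to\infty$ and $\eta\psi(\eta)/Q(\eta)\to1$. So $\hat\Delta>0$ for large $\lambda$. The inequality $R(\tilde m)\ge R(\bar m)$ is Theorem 4(2).

(3) Work in the original scale. Take the design $0,\epsilon,1$, with $x=2$ and $h=1$. Then $D\ge1$, and $R(\tilde m)$ stays bounded as $\epsilon\to0$. With probability $2/9$, a resample contains the first two observations and omits the third. Its slope is then $(e_2-e_1)/\epsilon$. All truncated slopes are nonnegative and $E\bar y=0$, so

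$$
E\hat m\ge\frac{2}{9\epsilon}E(e_2-e_1)_+\to\infty .\qquad\square
$$

## B Lemmas

**Lemma 1.** Let $D>0$, with $l$, $p$, $\delta$, $\mu$ and $w$ as in Appendix A.

(a) $\langle l,p\rangle\ge\|p\|^2/(1+\delta)$.

(b) $\|p\|\le(1+\delta)\|l\|$, $\ \|l-p\|<\|l\|$, and $\langle l,l-p\rangle\ge-\delta\|l\|^2$.

(c) If $m$ is nondecreasing, then $w\ge0$ and $\delta^2\mu\le w$.

**Proof of Lemma 1.** (a) Put $u_t=x_t-x$ and $M^2=\sum_tp_tu_t^2=V+D^2$. Consider a nonempty level set $A=\{t:p_t>r\}$, $r>0$. Because the kernel is symmetric and unimodal, $A$ consists of the observations with the smallest values of $|u_t|$. So the $p$-weighted mean of $u_t^2$ over $A$ is at most $M^2$. The $p$-weighted mean $u_A$ of $u_t$ over $A$ therefore satisfies $|u_A|\le M$. Since $x_t-\bar x=u_t+D$,

$$
\frac{\sum_{A}l_t}{\sum_{A}p_t}=1+\frac{D(u_A+D)}{V}\ge\frac{M^2-DM}{M^2-D^2}=\frac1{1+\delta}.
$$

Multiply by $\sum_Ap_t$ and integrate over $r$, using $p_t=\int_0^\infty1_{\{p_t>r\}}dr$.

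(b) The first claim follows from (a) and the Cauchy–Schwarz inequality. The second follows from $2\langle l,p\rangle>\|p\|^2$. For the third, $\langle l,p\rangle\le\|l\|\|p\|\le(1+\delta)\|l\|^2$.

(c) Put $m_t=m(x_t)-m(x)$. Then $w=(D/V)\sum_tp_t(x_t-\bar x)m_t$. This is nonnegative because $x_t$ and $m_t$ are similarly ordered. Since $u_tm_t\ge0$, we also have

$$
w\ge\frac{D^2}{V}\sum_tp_tm_t=\frac{D^2}{V}(\mu-w).
$$

Rearranging gives $w\ge\delta^2\mu$. □

**Lemma 2.** Let $z\ge0$ and $\eta=z/\sqrt2$.

(a) $\psi(z)=\varphi(z)-zQ(z)$ and $E(Z-z)_+^2=Q(z)-z\psi(z)$.

(b) $z\psi(z)\le z\varphi(z)\le\frac12-Q(z)\le z\varphi(0)$.

(c) $\psi(z)^2\le Q(z)/\pi$ and $E(Z-z)_+^2\le4\varphi(0)\psi(z)$.

(d) $E\psi(z+Z)=\sqrt2\,\psi(\eta)$ and $EQ(z+Z)=Q(\eta)$. Moreover,
$$
\Gamma(0)=\frac13+\frac{\sqrt3}{2\pi},\qquad \Gamma(0)-\Gamma(z)\ge4\eta\psi(\eta)Q(\eta).
$$

**Proof of Lemma 2.** Part (a) is integration by parts. Part (b) follows from (a) and the fact that $\varphi$ decreases on $[0,\infty)$.

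(c) The ratio $\psi(z)/Q(z)$ is the mean of the density proportional to $e^{-zu-u^2/2}$ on $u>0$. It decreases in $z$, so $\psi\le2\varphi(0)Q$. Squaring and using $Q\le1/2$ gives the first claim. The second follows from $E(Z-z)_+^2=2\int_z^\infty\psi$ and $\psi(z)=\int_z^\infty Q$.

(d) Let $Z_1,Z_2$ be further independent standard normals. The first two identities hold because $Z_1-Z\sim N(0,2)$.

Next, $\Gamma(0)=E(Z_1-Z)_+(Z_2-Z)_+$. For standard normals $A,B$ with correlation $\cos\omega$, integration in polar coordinates gives $EA_+B_+=\{\sin\omega+(\pi-\omega)\cos\omega\}/(2\pi)$. Take $\omega=\pi/3$ and multiply by $2$.

Finally, $\psi'=-Q$, and both $\psi$ and $Q$ are decreasing on the real line. So for $0\le v\le z$,

$$
-\Gamma'(v)=2E\{\psi(v+Z)Q(v+Z)\}\ge2E\psi(v+Z)\,EQ(v+Z)\ge2\sqrt2\,\psi(\eta)Q(\eta).
$$

Integrate over $v\in[0,z]$. □
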